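\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Superpolynomial Lower Bounds for the Homotopy Algorithm on Every Wide Restricted Isometry of Nearly Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $0<t<1$ and $\eps>0$. We prove that there is $\gamma>0$ such that, for all large $m$, \emph{every} real $m\times n$ matrix with $n\geq m^{1+\eps}$ and restricted isometry constant $\delta_K\leq t$ for some $K\geq m^{1-\gamma}$ has the following property. Some signal with at most $m^{1/2+\eps}$ nonzero entries is recovered by $\ell_1$ minimization, but its homotopy (LARS--Lasso) path has at least $\exp\big((\log m)^{(\log\log m)/50}\big)$ segments. The same conclusion holds for every matrix with unit columns, $2m\leq n\leq\exp(m^\gamma)$, coherence at most $m^{-1/2+\gamma}$ and squared spectral norm at most $m^\gamma n/m$. An explicit example is the identity matrix joined with a normalized Hadamard matrix. The exponent $1/2$ in the sparsity is optimal in both results.
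\end{abstract}

\section{Introduction}
Suppose that we observe
\begin{equation}\label{e:model}
y=Ax,
\end{equation}
where $A\in\R^{m\times n}$, $m<n$, and the unknown $x$ is $k$-sparse, that is, it has at most $k$ nonzero entries. We write $A_i$ for a column of $A$ and $A_T$ for the columns indexed by a set $T$. The restricted isometry constant $\delta_K$ \cite{CanT05} is the least $\delta$ for which
\[
(1-\delta)\|z\|_2^2\leq\|Az\|_2^2\leq(1+\delta)\|z\|_2^2
\]
whenever $z$ is $K$-sparse. If the columns have unit norm, the coherence of $A$ is $\mu=\max_{i\neq j}|\langle A_i,A_j\rangle|$.

Two classical algorithms solve \eqref{e:model} by changing one index per iteration. Orthogonal matching pursuit (OMP) \cite{TroG07} only adds indices. The homotopy algorithm \cite{OsbPT00,EfrHJT04} may also remove them. It follows a minimizer of
\begin{equation}\label{e:lasso}
\tfrac12\|y-Az\|_2^2+\lambda\|z\|_1
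\end{equation}
as $\lambda$ decreases to $0$, and it ends at a solution of \eqref{e:model} of least $\ell_1$ norm. Algorithm \ref{a:hom} describes it in the absence of ties.

Let $L(A,x)$ be the number of sign vectors $\sigma$ such that, on some open interval of $\lambda$, the minimizer of \eqref{e:lasso} is unique and has signs $\sigma$. However ties are resolved, the algorithm needs at least $L(A,x)-1$ iterations.

\begin{algorithm}[h!]
\caption{Homotopy \cite{OsbPT00,EfrHJT04}}\label{a:hom}
Input: $y$ and $A$.\\
Initialize: $z=0$, $\lambda=\|A^\top y\|_\infty$, $T=\{\arg\max_j|A_j^\top y|\}$.\\
While $\lambda>0$
\begin{algorithmic}[1]
\STATE set $v_T=(A_T^\top A_T)^{-1}\sign(A_T^\top(y-Az))$, and $v_j=0$ for $j\notin T$,
\STATE find the least $\tau>0$ at which $\tau=\lambda$, or an entry of $(z+\tau v)_T$ vanishes, or some $j\notin T$ has $|A_j^\top(y-A(z+\tau v))|=\lambda-\tau$,
\STATE set $z=z+\tau v$ and $\lambda=\lambda-\tau$, and remove or add the index found.
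\end{algorithmic}
Output: $z$.
\end{algorithm}

For each $k\geq2$ and $t\in[1/\sqrt{k+1},1)$, Wen, Zhu and Li \cite{WenZL13} built a matrix with $\delta_{k+1}=t$ on which $k$ iterations of OMP miss a $k$-sparse signal. Mo \cite{Mo15} proved that $k$ iterations suffice when $\delta_{k+1}<1/\sqrt{k+1}$. For random matrices this covers sparsities up to about $\sqrt m$. Beyond that range OMP loses only a constant factor, since $30k$ iterations suffice when $\delta_{31k}<1/3$ \cite{Zha11}.

The homotopy algorithm also stops after $k$ iterations up to sparsity about $\sqrt m$: Donoho and Tsaig \cite{DonT08} proved this for $k<(1+1/\mu)/2$. On the other hand, Mairal and Yu \cite{MaiY12} constructed exponentially long paths, following related work on support vector machines \cite{GarJM12}. Their matrices are built for that purpose and are badly conditioned. Li and Singer \cite{LiS18} showed that for a fixed $y$ and a tall matrix, a small Gaussian perturbation of the matrix makes the path length polynomial with high probability.

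In compressed sensing the user chooses the matrix, so a counterexample matrix can simply be avoided. The real question is whether some good sensing matrix makes the homotopy algorithm fast on all sparse signals, as happens for OMP. We show that no restricted isometry of order $m^{1-\gamma}$ with at least $m^{1+\eps}$ columns does so (Theorem \ref{t:rip}). Neither does any redundant dictionary with nearly optimal coherence and spectral norm, in the sense of Theorem \ref{t:coh}. In both cases the number of iterations exceeds every quasipolynomial in $m$ already at sparsity $m^{1/2+\eps}$.

The starting point is the matrix of \cite{WenZL13} at $t=1/\sqrt{k+1}$. Its last column satisfies the exact tie $A_{k+1}^\top A_T(A_T^\top A_T)^{-1}\one=1$, where $T=\{1,\ldots,k\}$. Many near ties of this kind, suitably coupled, force an exponentially long path. They must hold to superpolynomial accuracy, and we may not alter $A$, whose entries might all be $\pm m^{-1/2}$. Our main tool, Lemma \ref{l:amp}, obtains this accuracy from the choice of $T$ alone.

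The results are asymptotic and concern worst-case signals, which depend on $A$. They say nothing about typical signals or about methods that follow the path approximately.

\section{Main Results}
Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm. Put
\[
\Phi(m)=\exp\big((\log m)^{(\log\log m)/50}\big).
\]
We treat restricted isometries first and incoherent dictionaries second.

\begin{theorem}\label{t:rip}
For every $\eps>0$ there is $\gamma>0$ such that the following holds for all $t\in(0,1)$ and $m\geq m_0(\eps,t)$. Let $A\in\R^{m\times n}$ satisfy $n\geq m^{1+\eps}$ and $\delta_K\leq t$ for some $K\geq m^{1-\gamma}$. Then there is a vector $x$ with at most $m^{1/2+\eps}$ nonzero entries which is the unique solution of \eqref{e:model} of least $\ell_1$ norm and satisfies $L(A,x)\geq\Phi(m)$.
\end{theorem}

For $m^{1+\eps}\leq n\leq m^{O(1)}$, the hypotheses hold with high probability for normalized subgaussian matrices and random partial Hadamard matrices \cite{FouR13}. In that range the bound is also superpolynomial in $n$.

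The proof uses four lemmas. Throughout, $G=A^\top A$. For a symmetric matrix $M$ with $M_{TT}$ invertible, the Schur complement is
\[
(M/T)_{ab}=M_{ab}-M_{aT}M_{TT}^{-1}M_{Tb}\qquad(a,b\notin T).
\]
It satisfies $(M/T)/Y=M/(T\cup Y)$ and commutes with diagonal rescaling. Changing the signs of some columns of $A$ and of the corresponding entries of $x$ affects neither our hypotheses nor $L(A,x)$.

For $s\in\{\pm1\}^S$, a \emph{certificate} for $(S,s)$ is a vector $u\in\R^n$ with $(Gu)_S=s$ and $|(Gu)_j|<1$ for $j\notin S$. We use two standard facts \cite{Fuc04,MaiY12}, in both of which $A_S$ has full column rank.
\begin{itemize}
\item[(F1)] If $x$ has support $S$ and signs $s$, and $(S,s)$ has a certificate, then $x$ is the unique solution of \eqref{e:model} of least $\ell_1$ norm.
\item[(F2)] If $z$ has support $S$ and signs $s$, and $(x-z)/\lambda$ is a certificate for $(S,s)$, then $z$ is the unique minimizer of \eqref{e:lasso}. For nearby $\lambda$ the minimizer is unique and has the same signs.
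\end{itemize}

Let $T$ and $F$ be disjoint, with $A_{T\cup F}$ of full column rank. Identify $F$ with $\{1,\ldots,N\}$, where $N\geq2$, and put
\[
H^0=(G/T)_{FF},\qquad d^0=\one-G_{FT}G_{TT}^{-1}\one .
\]
We call $(T,F)$ a \emph{folding pair} if there are a positive diagonal matrix $D$ and numbers $\nu>0$, $0<\beta\leq1/100$ such that $H=DH^0D$ and $d=\nu Dd^0$ satisfy
\begin{equation}\label{e:fold}
|H_{jj}-1|\leq\tfrac1{100},\qquad
|H_{ij}-2(4\beta)^{|i-j|}|\leq\beta^{2N}\ \ (i\neq j),\qquad
|d_j-(4\beta)^j|\leq\beta^{2N}.
\end{equation}
The first lemma is a robust symmetric version of Murty's triangular example \cite{Mur78}. Its proof iterates a tent map, as in \cite{Tel16}.

\begin{lemma}\label{l:fold}
If $(T,F)$ is a folding pair and $u$ is a certificate for $(T\cup F,\one)$, then some $x$ supported in $T\cup F\cup\supp u$ has $L(A,x)\geq2^N$.
\end{lemma}

\begin{proof}
Let $c_1=0$, $c_{j+1}=4c_j+2$ and $q_j=\beta^jc_j$. For $(\tau,g)\in[-1,1]^{N+1}$ put $h_j=\beta^jg_j$, and let $h^+$, $h^-$ be the positive and negative parts of $h$. Define continuous functions $e_j(\tau,g)$ by
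\[
\beta^{-j}\big(q+\tau d-(H-I)h^+\big)_j=c_j+4^j\tau-2\sum_{i<j}4^{j-i}g_i^++e_j .
\]
By \eqref{e:fold}, $|e_j|\leq N\beta^N+\frac1{100}+2\sum_{i\geq1}(4\beta^2)^i\leq\frac1{50}$. Subtracting four times each row from the next shows that the equation $h=q+\tau d-(H-I)h^+$ is equivalent to
\[
g_1=4\tau+e_1,\qquad g_{j+1}=2-4|g_j|+e_{j+1}-4e_j\quad(j<N).
\]
For any $\sigma\in\{\pm1\}^N$, the map
\[
\tau\leftarrow\frac{g_1-e_1}4,\qquad
g_j\leftarrow\sigma_j\,\frac{2-g_{j+1}+e_{j+1}-4e_j}4\quad(j<N),\qquad
g_N\leftarrow\frac{\sigma_N}2
\]
sends the box $|\tau|\leq1$, $\frac18\leq\sigma_jg_j\leq1$ into itself. By Brouwer's theorem it has a fixed point. This gives $h$ with signs $\sigma$ and $Hh^+-q-\tau d=h^-$.

Multiply this equation by $D^{-1}$ and put $q^0=D^{-1}q$. For every $J\subseteq F$ we obtain a real number, again called $\tau$, and nonnegative vectors $\zeta,\omega$ with
\[
H^0\zeta-q^0-\tau d^0=\omega,\qquad\supp\zeta=J,\qquad\supp\omega=F\setminus J .
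\]
Let $b$ and $v$ be supported in $T\cup F$ and determined by
\[
(Gb)_T=0,\quad(Gb)_F=q^0,\qquad v_F=\zeta,\quad v_T=G_{TT}^{-1}(\tau\one-G_{TF}\zeta).
\]
For small $\xi>0$ put $x=\one_T+u+\xi b$, where $\one_T$ is the indicator vector of $T$. This vector does not depend on $J$. Put $z=\one_T+\xi v$ and $\lambda=1-\xi\tau$. Then $G(x-z)=Gu+\xi G(b-v)$ equals $\lambda\one$ on $T$ and $\lambda\one-\xi\omega$ on $F$. If $\xi$ is small enough, then for every $J$ the vector $z$ is nonnegative with support $T\cup J$, and $|(G(x-z))_j|<\lambda$ outside $T\cup J$. Now (F2) gives $2^N$ different sign vectors.
\end{proof}

A \emph{pattern} is a symmetric matrix with zero diagonal. A symmetric matrix is \emph{$\eta$-close} to a pattern if their off-diagonal entries differ by at most $\eta$. The next lemma constructs a pattern such that every rough approximation of it has a very accurate Schur complement.

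For sums of independent random numbers, the accuracy gained by choosing a subset is classical \cite{Lue98}. Here the errors are arbitrary and the dependence on the subset is nonlinear. We remove the errors by the repeated Cauchy--Schwarz argument that Babai, Nisan and Szegedy \cite{BabNS92} used for the generalized inner product.

\begin{lemma}\label{l:amp}
Let $p\geq3$ and $Q\geq4^p$ be integers, and let $P=Q^{30p}$. Suppose that $0<\rho\leq1/P$ and $p\log(1/\rho)\leq Q$. Every pattern $B$ on a set $F$ with $2\leq|F|\leq Q$ extends to a pattern $B'$ on a disjoint union $F\cup Z$, with $|Z|\leq Q^9$ and new entries of modulus at most $\rho$, that has the following property.

If $M$ is $(\rho^2/P)$-close to $B'$ and $|M_{zz}-1|\leq1/P$ for $z\in Z$, then there is $Y\subseteq Z$ such that $(M/Y)_{FF}$ is $\rho^{p-2}$-close to $B$ and $|(M/Y)_{aa}-M_{aa}|\leq\rho$ for $a\in F$.
\end{lemma}

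\begin{proof}
\emph{Construction.} A \emph{scale} is a number $\sigma=2^{-j}\rho^2\geq\rho^{p+1}$, where $j\geq0$ is an integer. There are at most $2Q$ scales. For each one define $\ell$ and $\kappa$ by
\[
\ell+1=\lfloor\log\sigma/\log\rho\rfloor,\qquad\kappa^{\ell+1}=\sigma .
\]
Then $1\leq\ell\leq p$ and $\rho^2\leq\kappa\leq\rho$.

For each pair $e=(a,b)$ with $a<b$ in $F$ and each scale $\sigma$, join $a$ to $b$ by a \emph{bundle} of $2Q^5$ paths, each with $\ell$ new inner vertices of its own. Give their edges weights $\pm\kappa$, so that the product of the weights is $\sigma$ on half of the paths and $-\sigma$ on the other half. Let $Z$ be the set of new vertices, so that $|Z|\leq2pQ^8\leq Q^9$. The new entries of $B'$ are the edge weights, and zero where there is no edge.

Let $E=M-I$. Every entry of $E$ with an index in $Z$ has modulus at most $2/P$. Hence $\|E_{YY}\|\leq1/2$ for all $Y\subseteq Z$, and $|(M/Y)_{aa}-M_{aa}|\leq2|Z|(2\rho)^2\leq\rho$.

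Choose $Y$ uniformly at random, with indicator variables $\chi_z$. For $e=(a,b)$ put $f_e=(M/Y)_{ab}-B_{ab}$. The Neumann series expresses $f_e$ as a sum over walks:
\begin{equation}\label{e:walk}
f_e=M_{ab}-B_{ab}+\sum_{r\geq1}(-1)^r\sum_{z_1,\ldots,z_r\in Z}
E_{az_1}E_{z_1z_2}\cdots E_{z_rb}\,\chi_{z_1}\cdots\chi_{z_r}.
\end{equation}
We estimate $\varphi(\theta)=\Ex\exp(\ii\langle\theta,f\rangle)$, where $f=(f_e)$.

\emph{A perturbation inequality.} For a power series $g$ in independent $\{0,1\}$-valued variables, let $\|g\|_*$ be the sum of the moduli of its coefficients, with weight $2^r$ on monomials of degree $r$. This norm is submultiplicative. Let $g_\pi$ be real functions of disjoint sets of variables, with $|g_\pi|\leq1$, and put $\varphi_\pi=\Ex\exp(\ii g_\pi)$. Then $|\varphi_\pi|\geq\cos1>1/2$.

A monomial of degree $r$ meets at most $r$ of these sets. Its product with $\exp(\ii\sum_\pi g_\pi)$ therefore has expectation of modulus at most $2^r\prod_\pi|\varphi_\pi|$. Since $\|\exp(\ii g)-1\|_*\leq\exp(\|g\|_*)-1$, we obtain
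\begin{equation}\label{e:pert}
\Big|\Ex\exp\Big(\ii g+\ii\sum_\pi g_\pi\Big)-\prod_\pi\varphi_\pi\Big|
\leq\frac12\prod_\pi|\varphi_\pi|\qquad\text{if }\|g\|_*\leq\frac13 .
\end{equation}

\emph{Low frequencies.} Let $\|\theta\|_\infty\leq\rho^{-2}$. Let $f_e^0=\sum_\pi\pm\sigma_\pi\prod_{z\in\pi}\chi_z$ be the contribution to \eqref{e:walk} of the paths constructed for $e$, with their weights taken from $B'$. We bound $\|f_e-f_e^0\|_*$ term by term.
\begin{itemize}
\item The constant term contributes at most $\rho^2/P$.
\item The terms of degree one contribute at most $6|Z|\rho^3/P$.
\item The walks with $r\geq2$ contribute at most $\sum_{r\geq2}(2|Z|)^r(2\rho)^2(2/P)^{r-1}\leq64|Z|^2\rho^2/P$.
\item The terms of $f_e^0$ of degree at least two contribute at most $4|Z|\rho^2/P$.
\end{itemize}
Thus $\|\langle\theta,f-f^0\rangle\|_*\leq100Q^{20}/P\leq1/3$. Apply \eqref{e:pert} with one function $g_\pi$ for each path. The paths come in pairs of opposite sign, so $\prod_\pi\varphi_\pi>0$. Also $|\langle\theta,f\rangle|\leq Q^{11}\rho^2\leq1$ if $\|\theta\|_\infty\leq1$. Therefore
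\begin{equation}\label{e:low}
\operatorname{Re}\varphi(\theta)>0\ \text{ if }\|\theta\|_\infty\leq\rho^{-2},\qquad
\operatorname{Re}\varphi(\theta)\geq\tfrac12\ \text{ if }\|\theta\|_\infty\leq1 .
\end{equation}

\emph{High frequencies.} Let $\rho^{-2}<\|\theta\|_\infty\leq\rho^{-p}$. Choose $e$ with $|\theta_e|=\|\theta\|_\infty$ and a scale $\sigma$ with $\frac12<|\theta_e|\sigma\leq1$. For $1\leq j\leq\ell$, let $Z_j$ consist of the $j$th inner vertices of the paths in the bundle of $(e,\sigma)$. Take independent copies $\chi'_z$ of the variables in these sets. For $\omega\in\{0,1\}^\ell$, let $f^\omega$ be $f$ evaluated with the copies on those $Z_j$ for which $\omega_j=1$. Applying the Cauchy--Schwarz inequality once for each $Z_j$ gives
\[
|\varphi(\theta)|^{2^\ell}\leq\Ex\exp(\ii\Psi),\qquad
\Psi=\sum_\omega(-1)^{\omega_1+\cdots+\omega_\ell}\langle\theta,f^\omega\rangle .
\]
The constant terms cancel in $\Psi$, and so does every walk that misses some $Z_j$.

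Consider a walk with $r$ inner vertices that visits every $Z_j$, in any coordinate of $f$. Its first entrances into $Z_1,\ldots,Z_\ell$ and its last exit from their union are $\ell+1$ distinct steps. None is a loop, and each has an endpoint in some $Z_j$, so each has weight at most $\kappa+\rho^2/P\leq\kappa(1+1/P)$ in modulus. The weight of the walk is therefore at most $2^{\ell+1}\sigma(2/P)^{r-\ell}$ in modulus. If $r=\ell$, it differs by at most $2^{\ell+1}\sigma/P$ from the weight of the same walk in $B'$. The latter is zero unless the walk is a path of the bundle.

It follows that
\[
\Psi=g+\sum_\pi g_\pi,\qquad g_\pi=\pm\theta_e\sigma\prod_{z\in\pi}(\chi_z-\chi'_z),
\]
where $\pi$ runs over the bundle. Since $\|\theta\|_\infty\sigma\leq1$,
\[
\|g\|_*\leq2^\ell Q^2\,2^{\ell+1}(2|Z|)^\ell\Big(\frac1P+\sum_{j\geq1}\Big(\frac{4|Z|}P\Big)^j\Big)
\leq\frac{Q^{12+10p}}P\leq\frac13 .
\]
The product in $g_\pi$ equals each of $1$ and $-1$ with probability $2^{-\ell-1}$, and is zero otherwise. Hence $\varphi_\pi=1-2^{-\ell}(1-\cos(\theta_e\sigma))\leq1-2^{-\ell}/10$. By \eqref{e:pert} and $4^\ell\leq Q$,
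\begin{equation}\label{e:high}
|\varphi(\theta)|\leq2\exp(-4^{-\ell}Q^5/5)\leq2\exp(-Q^4/5).
\end{equation}

\emph{Conclusion.} Put $\eta=\rho^{p-1}$, and let $\theta$ have independent $N(0,\eta^{-2})$ coordinates. There are at most $Q^2/2$ of them, so
\[
\Pr(\|\theta\|_\infty\leq1)\geq(\eta/3)^{Q^2/2}\geq\exp(-Q^3/2),\qquad
\Pr(\|\theta\|_\infty>\rho^{-p})\leq Q^2\exp(-P^2/2).
\]
Together with \eqref{e:low} and \eqref{e:high}, this gives
\[
\Ex_Y\exp\Big(-\frac{\|f\|^2}{2\eta^2}\Big)=\Ex_\theta\,\varphi(\theta)
\geq\tfrac12e^{-Q^3/2}-2e^{-Q^4/5}-Q^2e^{-P^2/2}\geq e^{-Q^3}.
\]
Hence some $Y$ has $\|f\|\leq\sqrt{2Q^3}\,\eta\leq\rho^{p-2}$.
\end{proof}

Next we find the rough approximation inside a given matrix. We may assume that $\eps\leq1/100$. Put
\[
\Lambda=m^\gamma,\qquad\nu=\Lambda/\sqrt m,\qquad\rho=m^{\eps/4}\nu,\qquad k=m^{1/2+\eps/2}.
\]
We write $X\lesssim X'$ if $X\leq\Lambda^CX'$ for large $m$, with an absolute constant $C$. Only finitely many such constants occur. We take $\gamma=\eps/C_0$, where the absolute constant $C_0$ is so large that all these powers of $\Lambda$ are negligible against $m^{\eps/8}$. From now on $m$ is large.

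Split $G=G'+G''$, where $G'$ keeps the off-diagonal entries of modulus at most $\nu$ and $G''$ keeps all other entries. We use the following conditions.
\begin{itemize}
\item[(C1)] Every principal submatrix of $G$ of order at most $m^{1/2+\eps}$ has its eigenvalues in $[1/\Lambda,2]$.
\item[(C2)] $\|G'\|_{\mathrm F}^2\gtrsim n^2/m$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.
\item[(C3)] $\|G\|\lesssim m^{-\eps}n\nu$ and $\max_i\sum_j|G''_{ij}|\lesssim m^{-\eps}n\nu$.
\end{itemize}
They imply that $n\gtrsim m^{1/2+\eps}$ and that each row of $G''$ has $\lesssim m^{-\eps}n$ nonzero entries.

Let $M$ be $G$ bordered by a new index $0$, with $M_{0i}=M_{i0}=\nu$ for $i\neq0$ and $M_{00}=0$. Then
\begin{equation}\label{e:border}
(M/T)_{ab}=(G/T)_{ab},\qquad(M/T)_{a0}=\nu(1-G_{aT}G_{TT}^{-1}\one)\qquad(a,b\neq0).
\end{equation}
When columns of $A$ change sign, we change $G$ accordingly and keep the border equal to $\nu$.

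\begin{lemma}\label{l:steer}
Assume (C1)--(C3), and let $2\leq W\leq\Lambda$ be an integer. There is a set $V$ of $W$ column indices with the following property. For every pattern $B$ on $V^+=V\cup\{0\}$ with entries of modulus at most $2\rho$, there are a set $T$ disjoint from $V^+$, with $|T|\leq k$, and signs for the columns in $T$, such that
\[
|(M/T)_{ab}-B_{ab}|\lesssim\nu^2\quad(a\neq b\text{ in }V^+),\qquad
|(M/T)_{aa}-G_{aa}|\lesssim k\nu^2\quad(a\in V).
\]
\end{lemma}

\begin{proof}
\emph{Choice of $V$.} Let $\Gamma=G'/\nu$. Its entries lie in $[-1,1]$, their mean square is some $\alpha\gtrsim1$, and $\|\Gamma\|\lesssim m^{-\eps}n$. At least $\alpha n/2$ rows have mean square at least $\alpha/2$.

We use dependent random choice \cite{FoxS11}. Pick one of these rows, $i_0$, uniformly. Then pick the $W$ members of $V$ independently, with probabilities proportional to $\Gamma_{i_0a}^2$. Each of these probabilities is at most $2\Gamma_{i_0a}^2/(\alpha n)$. With probability $1-o(1)$, the members are distinct and $|G_{ab}|\leq\nu$ for all $a\neq b$ in $V$.

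Put $c_{ab}=n^{-1}\sum_i\Gamma_{ia}^2\Gamma_{ib}^2$. Two given members equal $(a,b)$ with probability at most $8c_{ab}/(\alpha^3n^2)$. Hence, with probability at least $9/10$, all pairs in $V$ have $c_{ab}\geq c:=\alpha^3/(80W^2)$.

For a uniform index $i$ and an independent uniform sign $s$, define
\[
v_0=1,\qquad v_a=s\Gamma_{ia}\quad(a\in V),\qquad X=(v_av_b)_{a<b\text{ in }V^+}.
\]
Then $\|X\|\leq W$, and on the preceding event every coordinate has $\Ex_{i,s}X_e^2\geq c$.

Each of the numbers $\Ex_{i,s}X_e$ and $\Ex_{i,s}X_eX_{e'}$, $e\neq e'$, either vanishes by symmetry in $s$ or has the form $n^{-1}(\Gamma g)_a$. Here $a$ is a member of $V$, and $g\in[-1,1]^n$ depends only on the other members. Its mean square over the choice of $a$ is at most $2\|\Gamma\|^2/(\alpha n^2)\lesssim m^{-2\eps}$. By Markov's inequality, we can fix $V$ with the earlier properties so that all these numbers are $\lesssim m^{-\eps}$ in modulus.

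For a unit vector $R$, the variable $\xi=\langle R,X\rangle$ now satisfies $|\xi|\leq W$, $\Ex\xi^2\geq c/2$ and $|\Ex\xi|\lesssim m^{-\eps}$. Thus $\Ex|\xi|\geq c/(2W)$ and $\Ex\xi^+\geq c/(5W)$. With $\kappa=c/(10W^2)\gtrsim1$, it follows that
\begin{equation}\label{e:dir}
\Pr\nolimits_{i,s}\big(\langle R,X\rangle\geq\kappa\|R\|\big)\geq\kappa\qquad\text{for every }R.
\end{equation}

\emph{Choice of $T$.} Start from $T=\emptyset$ and add one signed column at a time, using only indices $i$ with $|G_{ia}|\leq\nu$ for all $a\in V$. Let $R=((M/T)_{ab}-B_{ab})_{a<b}$ be the current error. Initially $\|R\|\leq3W\rho$.

Suppose that $|T|\leq k$. For $a\in V^+$ put $u_a=A_TG_{TT}^{-1}M_{Ta}$. By (C1),
\begin{equation}\label{e:ua}
\|u_a\|^2=M_{aT}G_{TT}^{-1}M_{Ta}\leq\Lambda k\nu^2 .
\end{equation}
By (C3), $n^{-1}\sum_i\langle A_i,u_a\rangle^2\leq\|G\|\|u_a\|^2/n\lesssim m^{-\eps/2}\nu^2$. Therefore all but a fraction $\lesssim m^{-\eps/4}$ of the indices $i$ satisfy
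\[
i\notin T\cup V,\qquad\max_{a\in V}|G_{ia}|\leq\nu,\qquad
\max_{a\in V^+}|\langle A_i,u_a\rangle|\leq m^{-\eps/8}\nu .
\]
By \eqref{e:dir}, one of these indices has a sign $s$ with $\langle R,X\rangle\geq\kappa\|R\|$. Give column $i$ this sign. Then $h_a=(M/T)_{ai}=M_{ai}-\langle A_i,u_a\rangle$ differs from $\nu v_a$ by at most $m^{-\eps/8}\nu$, for each $a\in V^+$.

Adding $i$ to $T$ replaces $R$ by $R-\Delta$, where $\Delta_{ab}=h_ah_b/(M/T)_{ii}$. Since $(M/T)_{ii}\in[1/\Lambda,2]$,
\[
\langle R,\Delta\rangle\geq\kappa\nu^2\|R\|/4,\qquad\|\Delta\|\leq2\Lambda W\nu^2 .
\]
As long as $\|R\|\geq16\Lambda^2W^2\nu^2/\kappa$, we get $\|R-\Delta\|^2\leq\|R\|^2-\kappa\nu^2\|R\|/4$, so $\|R\|$ decreases by at least $\kappa\nu^2/8$. The process therefore reaches $\|R\|\lesssim\nu^2$ within $24W\rho/(\kappa\nu^2)\lesssim m^{1/2+\eps/4}$ steps, which is fewer than $k$. The bound on the diagonal is \eqref{e:ua}.
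\end{proof}

\begin{lemma}\label{l:pair}
Assume (C1)--(C3). After changing the signs of some columns, $A$ has a folding pair $(T,F)$ with $|T\cup F|\leq2k$ and $2^{|F|}\geq\Phi(m)$.
\end{lemma}

\begin{proof}
Set
\[
w=\lfloor(\log m)^{1/4}\rfloor,\qquad p=3w+2,\qquad J=\lfloor\tfrac1{10}\log\log m\rfloor,\qquad N=\lfloor w^J/2\rfloor .
\]
Then $\log N=(\frac1{40}-o(1))(\log\log m)^2$, so $2^N\geq\Phi(m)$. For $0\leq j\leq J$ put
\[
Q_j=(4^p)^{10^j},\qquad\rho_j=\rho^{\,w^{J-j}},\qquad P_*=Q_J^{30p}.
\]
We have $\log P_*=O((\log m)^{3/4})$, so $Q_J\leq P_*=m^{o(1)}$. Also $m^{-1/2}\leq\rho\leq m^{-1/3}$, $N+1\leq Q_0$ and $p\log(1/\rho_j)\leq pw^J\log m\leq Q_0$.

On $F_0=\{0,1,\ldots,N\}$ define a pattern by $B^0_{0j}=(4/m)^j$ and $B^0_{ij}=2(4/m)^{|i-j|}$ for distinct $i,j\geq1$. For $j=1,\ldots,J$, Lemma \ref{l:amp} with parameters $p$, $Q_{j-1}$ and $\rho_j$ extends $B^{j-1}$ to a pattern $B^j$ on a set $F_j$ with $|F_j|\leq Q_j$. All entries of $B^J$ have modulus at most $\rho$.

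Apply Lemma \ref{l:steer} with $W=|F_J|-1$, and identify $V$ with $F_J\setminus\{0\}$. Let $D$ be diagonal, with $D_{00}=1$ and $D_{aa}=G_{aa}^{-1/2}$ for $a\in V$. For the target $D^{-1}B^JD^{-1}$, the lemma gives a set $T_*$ and signs. The matrix
\[
M^J=D\,(M/T_*)_{V^+V^+}\,D
\]
is $\eta$-close to $B^J$ with $\eta\lesssim m^{-\eps/2}\rho^2$, so $\eta\leq\rho_J^2/P_*$. Its diagonal entries on $V$ are within $m^{-1/3}$ of $1$.

Now use the conclusion of Lemma \ref{l:amp} for $j=J,\ldots,1$. If $M^j$ is $(\rho_j^2/P_*)$-close to $B^j$, we obtain $Y_j\subseteq F_j\setminus F_{j-1}$ such that $M^{j-1}=(M^j/Y_j)_{F_{j-1}F_{j-1}}$ is close to $B^{j-1}$ with error at most
\[
\rho_j^{p-2}=\rho_{j-1}^3\leq\rho_{j-1}^2/P_* .
\]
The diagonal entries at indices other than $0$ stay within $(J+1)m^{-1/3}\leq1/P_*$ of $1$, so every step is legitimate. At the end, $M^0$ is close to $B^0$ with error at most $\rho_0^3\leq m^{-2N}$.

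Let $T=T_*\cup Y_1\cup\cdots\cup Y_J$ and $F=F_0\setminus\{0\}$. Then $|T\cup F|\leq k+W\leq2k$, and $A_{T\cup F}$ has full column rank by (C1). The matrix $M^0$ is $(M/T)_{F_0F_0}$ rescaled by $D$. By \eqref{e:border}, the inequalities \eqref{e:fold} hold with $\beta=1/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rip}]
Condition (C1) follows from $\delta_K\leq t$. Splitting the columns into groups of at most $K$ gives $\|G\|\leq2\lceil n/K\rceil\lesssim n/m$.

Any $K-1$ off-diagonal entries in one row of $G$ have sum of squares at most $t^2<1$. Since $(K-1)\nu^2>1$, fewer than $K-1$ off-diagonal entries in a row exceed $\nu$ in modulus. Their squares sum to less than $1$, so their moduli sum to at most $1/\nu$. Each absolute row sum of $G''$ is thus at most $2+1/\nu$, and (C3) follows from $n\geq m^{1+\eps}$. Moreover $\|G''\|_{\mathrm F}^2\leq5n$. As $G$ has rank at most $m$,
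\[
\|G\|_{\mathrm F}^2\geq(\operatorname{tr}G)^2/m\geq(1-t)^2n^2/m,
\]
which gives (C2).

It remains to find sparse certificates. Let $|S|\leq m^{1/2+\eps}$ and $s\in\{\pm1\}^S$. Let $u$ minimize
\[
\tfrac12\|Au\|^2-\langle s,u_S\rangle+\tfrac12\|u_{S^c}\|_1
\quad\text{subject to}\quad|S\cup\supp u|\leq K .
\]
The minimum is attained because $\delta_K<1$, and it is at most $0$. Hence $\|Au\|^2\leq2\sqrt{|S|}\,\|u\|$, and so $\|Au\|^2\leq4|S|/(1-t)$.

Put $J=\supp u\setminus S$. Stationarity gives $(Gu)_S=s$ and $|(Gu)_j|=1/2$ for $j\in J$. Therefore
\[
|J|=4\|A_J^\top Au\|^2\leq8\|Au\|^2\leq32|S|/(1-t).
\]
In particular $|S\cup J|<K$. We may then vary any further coordinate of $u$, which gives $|(Gu)_j|\leq1/2$ for all $j\notin S$. So $u$ is a certificate for $(S,s)$.

Apply this to $S=T\cup F$ from Lemma \ref{l:pair}, with $s=\one$. Lemma \ref{l:fold} gives $x$ with $L(A,x)\geq\Phi(m)$ and at most $66k/(1-t)\leq m^{1/2+\eps}$ nonzero entries. The support and signs of $x$ also have a certificate, so (F1) completes the proof.
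\end{proof}

The second theorem needs no restricted isometry property, and its hypotheses can be checked directly.

\begin{theorem}\label{t:coh}
For every $\eps>0$ there are $\gamma>0$ and $m_0$ such that the conclusion of Theorem \ref{t:rip} holds for every $A\in\R^{m\times n}$ with unit columns and
\[
m\geq m_0,\qquad2m\leq n\leq\exp(m^\gamma),\qquad\mu\leq m^{-1/2+\gamma},\qquad\|A\|^2\leq m^\gamma n/m .
\]
\end{theorem}

We pass to a random subdictionary. Such subdictionaries are known to be well conditioned \cite{Tro08}, and a direct estimate is enough here.

\begin{proof}
Let $E=G-I$, so that $|E_{ij}|\leq\nu$. Let $U$ be a uniformly random set of $n'=\lceil m^{1/2+\eps}\rceil$ indices. By Hoeffding's inequality for sampling without replacement \cite{Hoe63}, with probability at least $1-2n^{-2}$,
\begin{equation}\label{e:hoef}
\Big|\sum_{i\in U}E_{ji}E_{ij'}-\frac{n'}n(E^2)_{jj'}\Big|\leq3\nu^2\sqrt{n'\log n}\lesssim\frac{\sqrt{n'}}m
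\qquad\text{for all }j,j'.
\end{equation}
Since $\|E\|_{\mathrm F}^2\geq n^2/m-n\geq n^2/(2m)$, the variable $\|E_{UU}\|_{\mathrm F}^2$ has mean at least $n'^2/(3m)$. It never exceeds $n'^2\nu^2$, so it is at least $n'^2/(6m)$ with probability at least $1/(6\Lambda^2)$. Fix $U$ satisfying both this bound and \eqref{e:hoef}.

For any set $J$ we have $\|(E^2)_{JJ}\|\leq(\|A\|\|A_J\|+1)^2$ and $\|A_J\|^2\leq1+|J|\nu$. Hence \eqref{e:hoef} gives
\[
\|E_{JU}\|^2\lesssim\frac{n'}m(1+|J|\nu)+\frac{|J|\sqrt{n'}}m .
\]
Thus $\|E_{UU}\|=o(1)$. If $|J|\leq m^{1/4}$, then $\|E_{JU}\|^2\lesssim n'/m$ and $\|E_{JJ}\|\leq|J|\nu=o(1)$. It follows that $G_{SS}$ has its eigenvalues in $[1/2,2]$ whenever $|S\setminus U|\leq m^{1/4}$.

In particular, $A_U$ satisfies (C1)--(C3), with $n'$ in place of $n$. Lemma \ref{l:pair} gives a folding pair inside $U$.

We must now construct certificates for the whole matrix $A$. Let $|S\setminus U|\leq m^{1/8}$ and $s\in\{\pm1\}^S$. Put $v=G_{SS}^{-1}s$, so that $\|v\|\leq3\sqrt{n'}$. For every $J$ disjoint from $S$ with $|J|\leq m^{1/4}$,
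\[
\|G_{JS}v\|\leq\big(\|E_{JU}\|+\nu m^{3/16}\big)\|v\|\lesssim m^\eps .
\]
Consequently the set $J=\{j\notin S:|G_{jS}v|>1/2\}$ has at most $m^{3\eps}$ elements. Let $S'=S\cup J$, and let $v'\in\R^{S'}$ be such that $G_{S'S'}v'$ equals $0$ on $S$ and $G_{JS}v$ on $J$. Then $\|v'\|\lesssim m^\eps$.

Extend both vectors by zero and put $u=v-v'$. Then $Gu$ equals $s$ on $S$ and $0$ on $J$, and for every other $j$,
\[
|(Gu)_j|\leq\tfrac12+\nu\sqrt{|S'|}\,\|v'\|=\tfrac12+o(1).
\]
So $u$ is a certificate for $(S,s)$ with at most $m^{3\eps}$ nonzero entries outside $S$.

Lemma \ref{l:fold} now gives $x$ with $L(A,x)\geq\Phi(m)$ and at most $2k+m^{3\eps}\leq m^{1/2+\eps}$ nonzero entries. At most $m^{3\eps}\leq m^{1/8}$ of them lie outside $U$. Hence the support and signs of $x$ have a certificate too, and (F1) applies.
\end{proof}

Theorem \ref{t:coh} covers all large real equiangular tight frames with $n\geq2m$. It also covers $A=[\,I\ \ m^{-1/2}\mathcal H\,]$ for every large Hadamard matrix $\mathcal H$. On the latter dictionary, the homotopy algorithm takes one iteration per nonzero entry for all signals of sparsity at most $\sqrt m/2$ \cite{DonT08}, while at sparsity $m^{1/2+\eps}$ it can take $\Phi(m)-1$ iterations or more.

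Similarly, a random $\pm m^{-1/2}$ matrix with polynomially many columns has coherence $O(\sqrt{(\log m)/m})$ with high probability, so \cite{DonT08} applies up to sparsity $m^{1/2-o(1)}$. The exponent $1/2$ therefore cannot be lowered in either theorem.

\section{Future Work}

Theorem \ref{t:rip} assumes a restricted isometry order $K\geq m^{1-\gamma}$. We do not know whether any order $K\geq m^{1/2+\eps}$ already forces a superpolynomial path for some $K$-sparse signal. We also do not know whether $\Phi(m)$ can be replaced by $\exp(m^c)$ for some $c=c(\eps)>0$. The obstacle in our proof is the factor $4^{-\ell}$ in \eqref{e:high}, which restricts the paths in Lemma \ref{l:amp} to logarithmic length.

\end{document}
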